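\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE A Short Proof of the Convergence Rates of Network-Assisted Estimators\\ for Large-dimensional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Yu, He, Zhang and Zhu showed that penalizing the loadings of a factor model along an observed network can improve the convergence rates of principal component analysis. Their proof passes through eleven lemmas. We derive the same three rates, for factor scores, loadings and common components, from two exact matrix identities and one elementary lemma on the noise. The penalty enters the probabilistic part of the proof only through second moments. No preliminary consistency result, eigenvector perturbation theorem or random matrix theorem is used. The argument needs only part of the original assumptions and applies to every deterministic penalty of the same quadratic form.

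\vspace{1em}
\noindent\textbf{Keywords:} Convergence rate; Factor model; Network structure; Penalized principal components.

\section{Introduction}
The approximate factor model of \cite{CR} describes $p$ time series of length $T$ by a few common factors and weakly dependent errors. It is usually fitted by principal component analysis (PCA), whose large-sample theory was developed in \cite{BN02} and \cite{Bai}. When $p\gtrsim T$, the average squared error of the PCA loadings is of order $1/T$, which is large for a short panel.

Yu, He, Zhang and Zhu \cite{YHZZ} reduce this error with the help of a known network among the variables. Their estimators come from the eigenvectors of $XD^{-1}X^\top$, where $X$ is the data matrix and $D$ encodes the network. Their main result, Theorem 4.1 of \cite{YHZZ}, says that the terms of the PCA rates that depend on $T$ are multiplied by $\tr(D^{-2})/p\le 1$, at the price of an explicit shrinkage bias. Later work on related estimators includes the group pursuit penalty of \cite{PPCA} and the network-assisted quasi-likelihood of \cite{ZFZ}. Other weighted versions of PCA are studied in \cite{BL} and, under sub-Gaussian noise, in \cite{LY}.

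For ordinary PCA, Bai and Ng \cite{BN20,BN23} shortened the classical proofs by working with matrix norms and with several equivalent rotation matrices. Theirs is the closest earlier simplification. It treats $D=I_p$, and its sharp rates rest on high-level conditions, among them a sharp bound on the spectral norm of the noise. For the theorem of \cite{YHZZ} itself, we know of no proof other than the original one.

In this paper we prove that theorem in full, in about one page. Three choices keep the proof short. Firstly, we align the estimated and true factors by the least squares rotation, one of those in \cite{BN20,BN23}. This turns the estimating equations into two identities without remainder terms. Secondly, we solve the two resulting inequalities together, in the manner of Wedin \cite{Wedin}, so that no rough rate has to be proved first and refined later. Thirdly, we split the quadratic noise term so that the factor $\tr(D^{-2})/p$ comes from a second moment. A crude unweighted bound on the noise then suffices. The first two devices are borrowed. Our contribution is to show that, together with the third, they give the whole theorem.

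We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and use $\|AA'\|_F\le\|A\|\|A'\|_F$ and its transpose without comment. For symmetric $A$, $\lambda_j(A)$ is the $j$-th largest eigenvalue, and $A\succeq A'$ means that $A-A'$ is positive semidefinite. The relation $p\gtrsim T$ means $T=O(p)$. The positive constants $c$ and $M$ do not depend on $p$ or $T$.

Section \ref{sec2} recalls the model and the estimators. Section \ref{sec3} states the results and compares our proof with the earlier ones, and Section \ref{sec4} concludes. The Appendix contains the complete proofs.

\section{Model Setting}\label{sec2}
\subsection{Preliminary}
We observe the $T\times p$ matrix
\[
X=FB^\top+E.
\]
Here $F$ is the $T\times r$ matrix of factor scores, $B$ is the $p\times r$ matrix of loadings, and $E$ is the matrix of idiosyncratic errors. The common components are the entries of $C=FB^\top$. The number of factors $r$ is given.

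\subsection{Estimation with prior network information}
Let $D\succeq I_p$ be a deterministic symmetric matrix, which may vary with $p$ and $T$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_r$ be the $r$ largest eigenvalues of $(pT)^{-1}XD^{-1}X^\top$, and put $\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_r)$. Take the columns of $\hat F/\sqrt T$ to be corresponding orthonormal eigenvectors, and set
\[
\hat B=T^{-1}D^{-1}X^\top\hat F,\qquad \hat C=\hat F\hat B^\top.
\]
These are the least squares estimators with penalty $p^{-1}\tr\{B^\top(D-I_p)B\}$.

The Laplacian penalty of \cite{YHZZ} has $D=I_p+\alpha\mathcal L_n$, where $\mathcal L_n$ is the Laplacian of the network divided by the average degree. The Projection penalty has $D=I_p+\alpha\Pi$, where $\Pi$ is the orthogonal projection onto the leading $p-m$ eigenvectors of $\mathcal L_n$. As in the theorem of \cite{YHZZ}, the tuning parameters $\alpha\ge0$ and $m$ are nonrandom. In both cases $D\succeq I_p$, so both are covered.

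\section{Theoretical results}\label{sec3}
\subsection{Assumptions}
\begin{description}
\item[Assumption A] $p,T\to\infty$ with $p\gtrsim T$, and $r$ is fixed.
\item[Assumption B] $F^\top F/T=I_r$ almost surely.
\item[Assumption C] $B$ is deterministic and $\|B\|_F^2\le Mp$.
\item[Assumption D] $E=P_1\mathcal EP_2$ for deterministic square matrices with $\|P_1\|^2,\|P_2\|^2\le M$. The $T\times p$ matrix $\mathcal E=(\epsilon_{tj})$ is independent of $F$. Its entries are independent, with mean zero, variance one and fourth moment at most $M$.
\item[Assumption E] $S=p^{-1}B^\top D^{-1}B$ satisfies $\lambda_r(S)\ge c$ for all large $p,T$.
\end{description}
After enlarging $M$, each assumption follows from the one with the same letter in \cite{YHZZ}. We have dropped the moment and dependence conditions on $F$, the entrywise bound on $B$, the convergence of $B^\top B/p$, the lower bounds on $P_1$ and $P_2$, and all requirements that eigenvalues be distinct.

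\subsection{Consistency}
The following statement therefore contains Theorem 4.1 of \cite{YHZZ}.
\begin{theorem}\label{thm}
Under Assumptions A--E, there are invertible $r\times r$ random matrices $H$ with $H^\top H\stackrel{p}{\to}I_r$ and
\begin{align}
\frac1T\|\hat F-FH\|_F^2&=O_p\bigg(\frac1p+\frac{\tr(D^{-2})}{pT^2}\bigg),\label{rateF}\\
\frac1p\|\hat B-BH\|_F^2&=O_p\bigg(\frac1p\|(D^{-1}-I_p)B\|_F^2+\frac{\tr(D^{-2})}{pT}\bigg),\label{rateB}\\
\frac1{pT}\|\hat C-C\|_F^2&=O_p\bigg(\frac1p\|(D^{-1}-I_p)B\|_F^2+\frac{\tr(D^{-2})}{pT}+\frac1p\bigg).\label{rateC}
\end{align}
\end{theorem}
Our proof takes $H=F^\top\hat F/T$. The proof in \cite{YHZZ} uses a different rotation. The theorem does not prescribe the choice, but the original one can be recovered in a few more lines.
\begin{corollary}\label{cor}
Under Assumptions A--E, the matrix $H_0=S(F^\top\hat F/T)\Lambda^{-1}$ is defined with probability tending to one, $H_0^\top H_0\stackrel{p}{\to}I_r$, and \eqref{rateF} and \eqref{rateB} hold with $H_0$ in place of $H$.
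\end{corollary}

\subsection{Comparison with earlier proofs}
The proof in \cite{YHZZ} begins with four moment lemmas, two of them on weighted quadratic forms in the errors, and a lemma on the eigenvalues. It expands $\hat F-FH_0$ into three terms and proves a rough rate. It then returns to this expansion three times: to sharpen the rate, to bound $F^\top(\hat F-FH_0)$, and to bound $E^\top(\hat F-FH_0)$. The last step involves a product of three noise matrices.

None of these three returns occurs here. The first bound on $\hat F-FH$ is already the final one. The matrix $F^\top(\hat F-FH)$ is exactly zero. The matrix $D^{-1}E^\top(\hat F-FH)$ is bounded by a product of two norms, which is enough as long as $D^{-1}$ stays attached to $E^\top$. The exact cancellation also helps under strong shrinkage. The estimate $T^{-1}F^\top(\hat F-FH_0)=O_p(T^{-1})$ of \cite{YHZZ}, taken alone, leaves a term of order $T^{-2}$ in the loading error, and this can exceed the rate \eqref{rateB} when $\tr(D^{-2})=o(p/T)$. Theorem \ref{thm} and Corollary \ref{cor} include that regime.

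Bai and Ng \cite{BN23} control the quadratic noise term by assuming $\|E\|^2=O_p(\max\{p,T\})$, a condition they justify by random matrix theory. Even if it is granted, the bound $\|ED^{-1}E^\top\|\le\|E\|^2$ gives only $p^{-1}+T^{-2}$ in \eqref{rateF}, and the improvement is lost. We use instead
\[
\|ED^{-1}E^\top\hat F\|_F\le\|E\|\,\|D^{-1}E^\top\hat F\|_F.
\]
The second factor is, up to scale, the noise in $\hat B$, which has to be bounded in any case, and it carries the gain from the penalty. For the first factor the elementary estimate $\|E\|^2=O_p(p+T\sqrt p)$ is enough. The resulting inequality \eqref{key} is of the same kind as the one-sided singular subspace bounds of \cite{CZ} and \cite{LW}, but we prove it directly.

\section{Conclusions and discussions}\label{sec4}
The rates of \cite{YHZZ} follow from linear algebra and the four noise bounds in Lemma \ref{lem}. Assumption D is used only to obtain those bounds, so the theorem holds for any error process that satisfies them. We have not treated data-driven tuning parameters, which the original theorem does not cover either. Nor have we treated the separate asymptotic normality results of \cite{YHZZ}, which rest on additional assumptions.

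\appendix
\section*{Appendix}
\section{Proofs of Main Results}\label{seca}
We rescale by
\[
U=\frac{F}{\sqrt T},\quad \hat U=\frac{\hat F}{\sqrt T},\quad L=\frac{B}{\sqrt p},\quad \hat L=\frac{\hat B}{\sqrt p},\quad N=\frac{E}{\sqrt{pT}},\quad Y=\frac{X}{\sqrt{pT}}=UL^\top+N,
\]
and write $W=D^{-1}$ and $\omega=\|W\|_F^2/p=\tr(D^{-2})/p$. Then $U$ and $\hat U$ have orthonormal columns, $\|L\|_F^2\le M$, $\|W\|\le1$ and $\omega\le1$.

\begin{lemma}\label{lem}
Under Assumptions A--D,
\[
\|NWL\|_F^2=O_p\Big(\frac1p\Big),\quad \|U^\top NW\|_F^2=O_p\Big(\frac\omega T\Big),\quad \|NW\|_F^2=O_p(\omega),\quad \|N\|^2=O_p\Big(\frac1T+\frac1{\sqrt p}\Big).
\]
\end{lemma}
\begin{proof}
The $\epsilon_{tj}$ are centered and uncorrelated with variance one. Hence, for deterministic matrices $G$ and $K$,
\[
\mathbb E\|GNK\|_F^2=\frac{\|GP_1\|_F^2\,\|P_2K\|_F^2}{pT}\le\frac{M^2\|G\|_F^2\,\|K\|_F^2}{pT}.
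\]
Condition on $F$ and take $(G,K)=(I_T,WL)$, $(U^\top,W)$ and $(I_T,W)$. Markov's inequality gives the first three bounds.

For the last one we center the Gram matrix, as in \cite{BN02,YHZZ}. Each entry of $\mathcal E\mathcal E^\top-pI_T$ is a sum of $p$ independent centered variables of variance at most $M$, so $\mathbb E\|\mathcal E\mathcal E^\top-pI_T\|_F^2\le MpT^2$. Thus $\|\mathcal E\|^2\le p+O_p(T\sqrt p)$, and $\|N\|^2\le M^2\|\mathcal E\|^2/(pT)$ gives the claim.
\end{proof}

\noindent\textbf{Theorem \ref{thm}.} Under Assumptions A--E, the rates \eqref{rateF}--\eqref{rateC} hold for some invertible $H$ with $H^\top H\stackrel{p}{\to}I_r$.
\begin{proof}
Put
\[
H=U^\top\hat U,\qquad R=\hat U-UH=(I_T-UU^\top)\hat U,\qquad Z=WN^\top\hat U.
\]
Then $H^\top H=I_r-R^\top R$, so $\|H\|\le1$. By definition, the estimators satisfy $\hat L=WY^\top\hat U$ and $\hat U\Lambda=Y\hat L$. Insert $Y=UL^\top+N$ in both equations and multiply the second by $I_T-UU^\top$:
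\begin{equation}\label{ident}
\hat L=WLH+Z,\qquad R\Lambda=(I_T-UU^\top)N\hat L.
\end{equation}
From these identities and $Z=WN^\top(UH+R)$ we read off
\begin{align}
\hat\lambda_r\|R\|_F\le\|N\hat L\|_F&\le\|NWL\|_F+\|N\|\,\|Z\|_F,\label{ineqR}\\
\|Z\|_F&\le\|U^\top NW\|_F+\|NW\|\,\|R\|_F.\label{ineqZ}
\end{align}

\emph{Factor scores.} Substituting \eqref{ineqZ} in \eqref{ineqR} and using $\|NW\|\le\|N\|$ gives
\begin{equation}\label{key}
(\hat\lambda_r-\|N\|^2)\,\|R\|_F\le\|NWL\|_F+\|N\|\,\|U^\top NW\|_F.
\end{equation}
For a unit vector $v\in\mathbb R^r$ we have $Y^\top Uv=Lv+N^\top Uv$ and $\|W^{1/2}Lv\|^2=v^\top Sv\ge c$. The max--min formula for the $r$-th eigenvalue of $YWY^\top$, applied to the column space of $U$, therefore yields
\[
\hat\lambda_r^{1/2}\ge\min_{\|v\|=1}\|W^{1/2}Y^\top Uv\|\ge\sqrt c-\|N\|.
\]
Since $\|N\|=o_p(1)$, we have $\hat\lambda_r-\|N\|^2\ge c/2$ with probability tending to one. By \eqref{key} and Lemma \ref{lem},
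\begin{equation}\label{Rrate}
\|R\|_F^2=O_p\bigg(\frac1p+\Big(\frac1T+\frac1{\sqrt p}\Big)\frac\omega T\bigg)=O_p\Big(\frac1p+\frac\omega{T^2}\Big),
\end{equation}
because $2\omega/(T\sqrt p)\le1/p+\omega^2/T^2$ and $\omega\le1$. This is \eqref{rateF}, and it shows that $H^\top H=I_r-R^\top R\stackrel{p}{\to}I_r$.

\emph{Loadings.} As $p\gtrsim T$, \eqref{Rrate} gives $\|R\|_F^2=O_p(1/T)$. Hence $\|Z\|_F^2=O_p(\omega/T)$ by \eqref{ineqZ} and Lemma \ref{lem}. By \eqref{ident},
\[
\|\hat L-LH\|_F\le\|(W-I_p)L\|_F+\|Z\|_F,
\]
which proves \eqref{rateB}.

\emph{Common components.} We have
\[
(pT)^{-1/2}(\hat C-C)=\hat U(\hat L-LH)^\top+(\hat UH^\top-U)L^\top,\qquad \|\hat UH^\top-U\|_F^2=r-\|H\|_F^2=\|R\|_F^2.
\]
So $(pT)^{-1}\|\hat C-C\|_F^2\le2\|\hat L-LH\|_F^2+2M\|R\|_F^2$, and \eqref{rateC} follows from the first two rates.

Finally, the event that $H$ is singular has probability tending to zero. Replacing $H$ by $I_r$ on that event changes none of the conclusions.
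\end{proof}

\noindent\textbf{Corollary \ref{cor}.} The rotation $H=U^\top\hat U$ may be replaced by $H_0=SH\Lambda^{-1}$.
\begin{proof}
We work on the event $\hat\lambda_r\ge c/2$, whose probability tends to one. Multiply $\hat U\Lambda=Y\hat L$ by $U^\top$ and use \eqref{ident} and $S=L^\top WL$ to get
\[
(H-H_0)\Lambda=L^\top Z+U^\top N\hat L.
\]
We bound the Frobenius norm of the right side in two ways. By $L^\top Z=(NWL)^\top\hat U$ and \eqref{ineqR}, it is at most $2\|NWL\|_F+\|N\|\|Z\|_F$. By $\hat L=WY^\top\hat U$, it is also at most $\|L\|\|Z\|_F+\|U^\top NW\|_F\|Y\|$, where $\|Y\|\le\|L\|+\|N\|=O_p(1)$. Now Lemma \ref{lem}, the bound $\|Z\|_F^2=O_p(\omega/T)$ and the calculation in \eqref{Rrate} show that $\|H-H_0\|_F^2$ is both $O_p(1/p+\omega/T^2)$ and $O_p(\omega/T)$. By the triangle inequality, the first bound transfers \eqref{rateF} and $H^\top H\stackrel{p}{\to}I_r$ to $H_0$, and the second transfers \eqref{rateB}.
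\end{proof}

\end{document}
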